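# Validity of Inclusion Rules for Inductive and Coinductive Sets of Trees is $\Sigma^1_3$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Paulson's theory of coinduction in higher-order logic (HOL) represents data types as fixedpoints within one universe of finite and infinite trees. Many of its type-checking principles are *inclusion rules*, which infer one inclusion between sets from finitely many others. This paper determines how hard it is to recognize the valid rules. Sets are built from parameters, constants, products, unions, intersections and fixedpoints. Parameters range over all subsets of the universe, and the metatheory is ZFC. Validity is $\Sigma^1_3$-complete. If least and greatest fixedpoints do not alternate then it is $\Sigma^1_2$-complete, and one occurrence of the lazy list operator attains this bound.

No sound effective calculus can therefore derive all valid rules. There is also a particular rule that is valid exactly if a non-constructible real exists. Provided ZFC is consistent, HOL can neither prove nor refute it.

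**Key words.** Higher-order logic, coinduction, set constraints, analytical hierarchy

# 1 Introduction

When data types are sets, type checking amounts to proving inclusions. Paulson [14] develops this view in higher-order logic. He fixes one universe $U$ of possibly infinite trees, with a product $\otimes$ and a sum $\oplus$ on its subsets. Finite lists and lazy lists are the least and greatest fixedpoints of the same operator. The principles needed to use them are implications between inclusions. Monotonicity and coinduction for lazy lists, for instance, can be written

$$\frac{A\subseteq B}{\mathtt{LList}\,A\subseteq\mathtt{LList}\,B}\qquad\qquad\frac{X\subseteq\{\mathtt{Numb}\,0\}\oplus(A\otimes X)}{X\subseteq\mathtt{LList}\,A}$$

Paulson derives several such rules and closes by suggesting a search for stronger principles. How far can that search go? Could some calculus supply every valid rule of this form?

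There are grounds for hope. The language has no variables for trees, no equality between trees and no unknown functions. Inclusions without parameters are decidable by Rabin's theorem [15]. Inclusions with parameters but without fixedpoints are known as *set constraints*. Over finite terms they are decidable [2], even when negated inclusions are allowed [1, 5]. Restricted classes remain decidable over infinite trees [6].

The closest negative result is due to Rychlikowski and Truderung [17], who proved that solvability of set constraints over regular terms is undecidable. By compactness, their problem lies in $\Pi^0_1$. With fixedpoints, the evident upper bound is far higher: validity quantifies over sets of infinite trees, and so is a third-order statement.

This paper closes the gap. Validity of inclusion rules, in the standard interpretation of HOL, is $\Sigma^1_3$-complete. Without alternation of fixedpoints it is $\Sigma^1_2$-complete, even if the only fixedpoint is a single `LList`. Laziness is essential to that example, since solvability of inclusions whose only fixedpoints are instances of `List` is in $\Pi^0_1$.

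§2 defines the rules. §3 proves the upper bounds by reducing validity to a property of countable graphs. §4 shows how inclusions can recognize infinite grids despite the lack of equality, and §5 uses the grids to prove the lower bounds. §6 presents a rule independent of ZFC and makes the comparison with finite lists. §7 concludes and discusses related work.

# 2 Inclusion rules over infinite trees

We work in ZFC and give HOL its standard interpretation, in which a type of sets contains all subsets. Completeness refers to many-one reductions.

## 2.1 The universe

Let $U$ be the set of values of Paulson's type $\alpha\,\mathtt{node}\,\mathtt{set}$, for any fixed $\alpha$ [14, §4]. A node consists of a finite position and a label. The tree $M\cdot N$ is formed by prefixing 0 to the positions in $M$, prefixing 1 to those in $N$, and taking the union. This operation is injective.

Call an element of $U$ a *pair* if it has the form $M\cdot N$, and a *leaf* otherwise. The elements $\mathtt{Numb}\,k$, for natural numbers $k$, are distinct leaves.

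**Lemma 1** Consider a family of equations, one for each unknown $x$. Suppose each has the form $x=M$ with $M\in U$, or $x=y\cdot z$ with $y$ and $z$ unknowns. Then the family has exactly one solution in $U$.

**Proof** An equation of the first form says which nodes belong to $x$. One of the second form either excludes a given node from $x$ or reduces the question to one about a node with a shorter position. Recursion on the length of positions gives existence and uniqueness. ∎

Nested right-hand sides can be handled by adding unknowns.

An *address* is a word over $\{0,1\}$. The subtree $x.\pi$ is given by $x.\varepsilon=x$, $(M\cdot N).0\pi=M.\pi$ and $(M\cdot N).1\pi=N.\pi$. It is undefined if the address runs past a leaf. An equation between subtrees asserts that both sides are defined.

## 2.2 Expressions and rules

Write $\underline k$ for $\{\mathtt{Numb}\,k\}$, and let $S\otimes T=\{M\cdot N\mid M\in S,\ N\in T\}$. *Expressions* have the syntax

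$$S::=A\mid Z\mid U\mid\{\}\mid\underline k\mid S\cup S\mid S\cap S\mid S\otimes S\mid\mathtt{lfp}(\lambda Z.S)\mid\mathtt{gfp}(\lambda Z.S).$$

Here $A$ ranges over *parameters*, and every variable $Z$ must be bound. All the operations are monotone. We use these abbreviations:

$$\begin{aligned}
S\oplus T&\equiv(\underline0\otimes S)\cup(\underline1\otimes T)\\
\mathtt{List}\,S&\equiv\mathtt{lfp}(\lambda Z.\ \underline0\oplus(S\otimes Z))\\
\mathtt{LList}\,S&\equiv\mathtt{gfp}(\lambda Z.\ \underline0\oplus(S\otimes Z))\\
\mathtt{Nest}\,S&\equiv\mathtt{lfp}(\lambda Z.\ S\cup\mathtt{LList}\,Z)
\end{aligned}$$

The first three are Paulson's. The fourth closes $S$ under the formation of lazy lists, much as his `Sexp` closes the atoms under pairing.

The list constructor is $\mathtt{CONS}\,M\,N=\mathtt{Numb}\,1\cdot(M\cdot N)$. Its arguments lie at the addresses $\mathsf{hd}=10$ and $\mathsf{tl}=11$. If $\mathtt{CONS}\,M\,N\in\mathtt{LList}\,S$ then $M\in S$ and $N\in\mathtt{LList}\,S$. An infinite list belongs to $\mathtt{LList}\,S$ exactly if all its elements belong to $S$.

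A *rule* has finitely many premises $S_i\subseteq T_i$ and a conclusion $S\subseteq T$. It is *valid* if every assignment of subsets of $U$ to the parameters that satisfies the premises also satisfies the conclusion. A finite set of inclusions is *solvable* if some assignment satisfies it. Thus a rule with conclusion $U\subseteq\{\}$ is valid exactly if its premises are unsolvable.

## 2.3 Derived notation

Let $\langle\pi\rangle S$ be the set of $x$ such that $x.\pi$ is defined and belongs to $S$. It is an expression:

$$\langle\varepsilon\rangle S\equiv S,\qquad\langle0\pi\rangle S\equiv\langle\pi\rangle S\otimes U,\qquad\langle1\pi\rangle S\equiv U\otimes\langle\pi\rangle S.$$

We also write $\neg S$ for the complement of an expression without fixedpoints. Complements can be eliminated, innermost first. Replace $\neg S$ by a new parameter $B$, adding the premises $U\subseteq S\cup B$ and $S\cap B\subseteq\{\}$.

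Two premises can be merged into the single premise $S_1\oplus S_2\subseteq T_1\oplus T_2$. Neither transformation changes the number of fixedpoints.

# 3 The upper bounds

A counterexample to a rule must satisfy the premises at uncountably many trees. We shall see that it can be assembled from countable pieces. Fix a rule throughout this section.

## 3.1 Frames and profiles

A *frame* is a set of points. Each point is either a pair, with a left and a right child in the frame, or a leaf. Each leaf has a *kind*, which is either a number $k$ such that $\underline k$ occurs in the rule, or else *unnamed*. Distinct pairs may have the same children. The universe $U$ is a frame, in which all leaves except the mentioned $\mathtt{Numb}\,k$ are unnamed. A subset of a frame is *closed* if it contains the children of its members.

A *model* is a frame with a subset for each parameter. Expressions have the evident meaning in any model. They are formulae of the modal $\mu$-calculus, with $S\otimes T$ read as "the left child satisfies $S$ and the right child satisfies $T$."

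The *closure* of the rule is the least set of expressions that contains both sides of each inclusion, the arguments of each $\cup$, $\cap$ and $\otimes$ expression in it, and the unfolding of each fixedpoint in it. The closure is finite [13]. The *profile* of a point is the set of expressions in the closure to which it belongs.

We need the usual evaluation game. Its positions are pairs $(x,S)$ with $S$ in the closure.

- At $\cup$, Verifier chooses an argument. At $\cap$, Refuter does.
- At $S\otimes T$, Verifier loses if $x$ is a leaf. Otherwise Refuter chooses a child together with the corresponding argument.
- A fixedpoint is unfolded.
- At a parameter or constant, Verifier wins if $x$ belongs to it and loses otherwise.

Infinite plays are decided by a parity condition, which depends only on the expressions occurring infinitely often. If the fixedpoints among these are all greatest then Verifier wins, and if they are all least then Refuter wins. The adequacy theorem [3, 7] says that Verifier has a winning strategy from $(x,S)$ if $x\in S$, and that Refuter has one if $x\notin S$.

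**Lemma 2** Let $h$ map the points of one model to those of another, and let $K$ be a set of points of the first. Suppose that $h$ preserves the profile of each point in $K$. Suppose that at each point outside $K$ it preserves being a pair or a leaf, the children, the kind, and membership and non-membership in each parameter. Then $h$ preserves all profiles.

**Proof** Suppose a player wins from $(h\,x,S)$. From $(x,S)$, let that player copy the winning strategy for as long as the point stays outside $K$. If it always does, the play has the same outcome as its image.

Otherwise the play reaches some $(y,T)$ with $y\in K$. The player wins from $(h\,y,T)$, hence from $(y,T)$, and can switch to a winning strategy there. The finite prefix does not affect the outcome. ∎

Taking $K$ empty shows that profiles do not change when a model is restricted to a closed subset.

Call a frame *reduced* if any two distinct points are told apart by some address. This means that the address leads from them to a pair and a leaf, or to leaves of different kinds, or to two different unnamed leaves.

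Closed subsets of $U$ are reduced, by the uniqueness part of Lemma 1. Conversely, every countable reduced frame is isomorphic to a closed subset of $U$. Send each leaf of kind $k$ to $\mathtt{Numb}\,k$, send the unnamed leaves to distinct unmentioned numerals, and apply Lemma 1.

## 3.2 From countable frames to the universe

Let $C$ be a set of subsets of the closure. A *$C$-model* is a model all of whose profiles belong to $C$.

**Proposition 3** The rule is invalid if and only if some $C$ has the following properties.

(a) Every member of $C$ that contains the left side of a premise contains its right side.

(b) Some countable reduced $C$-model has a point that violates the conclusion.

(c) If $K$ is a closed subset of a countable frame $F$, then every $C$-model on $K$ extends to a $C$-model on $F$.

**Proof** Suppose the rule is invalid. Fix a counterexample on $U$ and let $C$ be its set of profiles. Then (a) holds. The subtrees of a tree that violates the conclusion give (b).

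For (c), define $h:F\to U$ as follows.

- Send each point of $K$ to some tree with the same profile. One exists by the choice of $C$.
- Send each leaf outside $K$ to a leaf of the same kind.
- For each pair $x\notin K$ with children $y$ and $z$, require $h\,x=h\,y\cdot h\,z$.

Lemma 1 supplies such an $h$. Put a point $x\notin K$ into a parameter exactly if $h\,x$ belongs to it. Since $K$ is closed, its profiles are unchanged. By Lemma 2 all profiles in $F$ belong to $C$.

Conversely, suppose $C$ has the three properties. Regard the model in (b) as a closed subset of $U$, and consider the $C$-models on closed subsets of $U$ that extend it. The union of a chain of these is another, since a point's profile can be computed in any closed subset containing it. Zorn's Lemma yields a maximal one, on a set $H$.

Suppose $t\notin H$. Let $F$ be the countable set of subtrees of $t$. By (c), the model on $F\cap H$ extends to a $C$-model on $F$. The models on $F$ and $H$ agree on their intersection and both sets are closed, so together they form a $C$-model on $F\cup H$. This contradicts maximality.

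Hence $H=U$. The premises hold by (a), and the conclusion fails by (b). ∎

## 3.3 Counting quantifiers

The moves of the game make the closure into a directed graph. Call the rule *alternation-free* if no strongly connected component contains both a least and a greatest fixedpoint. This holds whenever the only fixedpoints are instances of `List` and `LList`, however deeply nested, because a play that passes from one of these to its argument cannot return. It fails for `Nest`.

**Proposition 4** The set of valid rules is $\Sigma^1_3$. The set of valid alternation-free rules is $\Sigma^1_2$.

**Proof** Code countable models and strategies by reals. Saying that a strategy wins every play is $\Pi^1_1$. By adequacy, both $x\in S$ and $x\notin S$ are $\Sigma^1_2$, uniformly in the rule and the model.

Now suppose the rule is alternation-free. Every infinite play is eventually confined to one component, and that component determines the winner. The game is finitely branching. By König's Lemma, a strategy is winning exactly if both of these hold:

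- It loses no finite play.
- Each partial play that follows it into a component won by the opponent has only finitely many continuations that follow it and remain there.

These conditions are arithmetical, so both $x\in S$ and $x\notin S$ are $\Sigma^1_1$.

Being a $C$-model is therefore $\Delta^1_k$, where $k=2$ in general and $k=1$ without alternation. Being reduced is arithmetical. In Proposition 3, property (a) is decidable and (b) is $\Sigma^1_k$. Property (c) says that, for all $F$, $K$ and assignments on $K$, a $\Delta^1_k$ hypothesis implies a $\Sigma^1_k$ conclusion. It is thus $\Pi^1_{k+1}$. There are finitely many candidates for $C$, so invalidity is $\Pi^1_{k+1}$. ∎

# 4 Grids in the universe

The lower bounds will make the parameters tile a grid for every real $X$. The difficulty is that premises apply to all trees, and most trees are not grids. The parameters must be able to excuse every defective tree, yet unable to excuse a true grid. Telling the two apart requires some form of equality.

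## 4.1 Testing for loops

Cyclic trees affect solvability. Consider

$$U\subseteq A\cup B,\qquad A\cap(U\otimes A)\subseteq\{\},\qquad B\cap(U\otimes B)\subseteq\{\}.$$

Over finite trees we could solve these using the parity of the rightmost branch. Over $U$, a tree with $M=M\cdot M$ defeats them. That cyclic terms give set constraints their undecidability is the discovery of Rychlikowski and Truderung [17]. We exploit cycles through the sets

$$\mathit{Loop}(\pi)=\{x\mid x.\pi=x\}.$$

**Lemma 5** Let $\Phi$ be built by $\cup$, $\cap$ and the operators $\langle\sigma\rangle$ from sets $\mathit{Loop}(\pi)$ and from expressions without parameters or fixedpoints, which may use $\neg$. Then there is an expression $\Phi^+$, with new parameters and no fixedpoints, such that $\Phi\subseteq\Phi^+$ under every assignment and $\Phi=\Phi^+$ under some assignment.

**Proof** By monotonicity it suffices to treat $\mathit{Loop}(\pi)$, using separate parameters for each $\pi$. Take

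$$\mathit{Loop}(\pi)^+\equiv\langle\pi\rangle U\ \cap\bigcap_{c=1,2,3}\bigl(\neg B_c\cup\langle\pi\rangle B_c\bigr).$$

If $x.\pi=x$ then $x$ belongs to this set, whatever the $B_c$ may be.

Now join $x$ to $x.\pi$ whenever the latter is defined and differs from $x$. A nonempty finite subgraph has no more edges than vertices, so it has a vertex of degree at most two. By induction, every finite subgraph is 3-colourable. The whole graph is then 3-colourable by compactness [4].

Let $B_1$, $B_2$ and $B_3$ be the colour classes. If $x\in\mathit{Loop}(\pi)^+$ then $x.\pi$ has the colour of $x$, and therefore equals $x$. ∎

## 4.2 Cells

Let $\mathit{Cell}\equiv\underline2\otimes U$. No tree of the form $\mathtt{CONS}\,M\,N$ is a cell. We use cells $\mathtt{Numb}\,2\cdot y$ in which $y$ is a right-nested tuple of nine fields, and we name the fields' addresses as follows.

| Field | Purpose |
|---|---|
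| $\mathsf b$ | an input bit |
| $\mathsf e,\mathsf w,\mathsf n,\mathsf s$ | the four neighbours |
| $\mathsf d,\mathsf h$ | from column $i$ to column $2i+1$, and back |
| $\mathsf r$ | the rest of the row, as a lazy list |
| $\mathsf t$ | an infinitely branching tree, as nested lazy lists |

For $X\in2^\omega$, the *standard grid* consists of cells $g_{i,j}$, for $i,j\ge0$, whose fields are

$$\begin{array}{lll}
\mathsf b:\ \mathtt{Numb}\,X(i)\qquad&\mathsf e:\ g_{i+1,j}\qquad&\mathsf w:\ g_{i-1,j}\\
\mathsf n:\ g_{i,j+1}&\mathsf s:\ g_{i,j-1}&\mathsf d:\ g_{2i+1,j}\\
\mathsf h:\ g_{(i-1)/2,\,j}&\mathsf r:\ r_{i,j}&\mathsf t:\ t_{i,j}
\end{array}$$

A $g$ whose subscripts are not both natural numbers stands for $\mathtt{Numb}\,0$. The lists are

$$\begin{aligned}
r_{i,j}&=\mathtt{CONS}\ g_{i,j}\ r_{i+1,j}\\
t_{i,j}&=\mathtt{CONS}\ g_{i,j}\ (\mathtt{CONS}\ t_{2i+1,j}\ t_{2i+2,j}).
\end{aligned}$$

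These trees exist by Lemma 1.

Five of the fields have a return address:

$$\bar{\mathsf e}=\mathsf w,\qquad\bar{\mathsf n}=\mathsf s,\qquad\bar{\mathsf d}=\mathsf h,\qquad\bar{\mathsf r}=\bar{\mathsf t}=\mathsf{hd}.$$

If $\sigma$ is a word in these five fields, let $\bar\sigma$ consist of their return addresses in reverse order. For any address $\pi$, say that $x$ *satisfies* $\sigma\doteq\pi$ if $x.\sigma\bar\sigma=x$ and $x.\sigma=x.\pi$. The set of such $x$ is

$$\mathit{Loop}(\sigma\bar\sigma)\cap\langle\sigma\rangle\mathit{Loop}(\bar\sigma\pi),$$

because once $x.\sigma\bar\sigma=x$ we have $(x.\sigma).\bar\sigma\pi=x.\pi$. Thus two loops express an equation between subtrees, provided there is a way back to the root.

Put $\mathit{West}\equiv\langle\mathsf w\rangle\underline0$, $\mathit{Axis}\equiv\langle\mathsf s\rangle\underline0$ and $\mathit{Origin}\equiv\mathit{West}\cap\mathit{Axis}$. Call $x$ *fine* if it meets four conditions.

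1. It belongs to $\mathit{Cell}$ and to $\langle\mathsf b\rangle(\underline0\cup\underline1)$. The subtrees $x.\mathsf r$, $x.\mathsf t$ and $x.\mathsf t\,\mathsf{tl}$ are defined and belong to $\underline1\otimes U$.
2. It satisfies the equations

$$\begin{array}{lll}
\varepsilon\doteq\mathsf e\,\mathsf w&\varepsilon\doteq\mathsf n\,\mathsf s&\mathsf e\,\mathsf n\doteq\mathsf n\,\mathsf e\\
\varepsilon\doteq\mathsf r\,\mathsf{hd}\qquad&\mathsf e\,\mathsf r\doteq\mathsf r\,\mathsf{tl}&\mathsf e\,\mathsf d\doteq\mathsf d\,\mathsf e\,\mathsf e\\
\varepsilon\doteq\mathsf t\,\mathsf{hd}&\mathsf d\,\mathsf t\doteq\mathsf t\,\mathsf{tl}\,\mathsf{hd}\qquad&\mathsf d\,\mathsf e\,\mathsf t\doteq\mathsf t\,\mathsf{tl}\,\mathsf{tl}.
\end{array}$$

3. If $x\in\mathit{West}$ then it satisfies $\mathsf e\doteq\mathsf d$.
4. If $x\in\mathit{Axis}$ then $x.\mathsf e\in\mathit{Axis}$.

Substituting the definitions shows that every $g_{i,j}$ is fine. Lemma 5 applies to the set $\mathit{Fine}$ of fine trees and gives an expression $\mathit{Fine}^+$.

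## 4.3 Recognizing grids

A defect anywhere in a grid can be reported to the axis along a finite diagonal. Let $\mathit{Bad}$ be the set of $x$ such that $x.(\mathsf w\,\mathsf n)^k$ is defined and not fine for some $k\ge0$. Call $o$ *perfect* if $o\in\mathit{Origin}\cap\mathit{Fine}$ and no subtree $o.\mathsf e^i$ with $i\ge1$ belongs to $\mathit{Bad}$.

**Lemma 6** Let $o$ be perfect and put $o_{i,j}=o.\mathsf e^i\mathsf n^j$.

(a) Every $o_{i,j}$ is defined and fine, with $o_{i,j}.\mathsf e=o_{i+1,j}$ and $o_{i,j}.\mathsf n=o_{i,j+1}$.

(b) We have $o_{i,j}\in\mathit{Axis}$ exactly if $j=0$, and $o_{i,0}\in\mathit{West}$ exactly if $i=0$. The tree $o_{i,j}$ determines $o$, $i$ and $j$.

(c) Writing $c_i$ for $o_{i,0}$, we have

$$c_i.\mathsf r=\mathtt{CONS}\ c_i\ (c_{i+1}.\mathsf r),\qquad c_i.\mathsf t=\mathtt{CONS}\ c_i\ \bigl(\mathtt{CONS}\ (c_{2i+1}.\mathsf t)\ (c_{2i+2}.\mathsf t)\bigr).$$

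**Proof** For (a), suppose the $o_{i,j}$ with $i+j\le m$ are defined and fine. This holds for $m=0$. Those with $i+j=m+1$ are then defined.

Induction on $j$, using $\mathsf e\,\mathsf n\doteq\mathsf n\,\mathsf e$, gives $o_{i,j}.\mathsf e=o_{i+1,j}$ for $i+j\le m$. By $\varepsilon\doteq\mathsf e\,\mathsf w$ we obtain $o_{i+1,j}.\mathsf w\,\mathsf n=o_{i,j+1}$ for $i+j=m$. Hence

$$o_{m+1,0}.(\mathsf w\,\mathsf n)^j=o_{m+1-j,\,j}\qquad(0\le j\le m+1).$$

All these trees are fine, because $o_{m+1,0}\notin\mathit{Bad}$.

For (b), condition 4 puts each $o_{i,0}$ in $\mathit{Axis}$. The subtrees $o_{i,j+1}.\mathsf s=o_{i,j}$ and $o_{i+1,0}.\mathsf w=o_{i,0}$ are pairs, which gives the remaining claims about $\mathit{Axis}$ and $\mathit{West}$. To recover $j$, $i$ and $o$ from $o_{i,j}$, follow $\mathsf s$ until reaching $\mathit{Axis}$ and then follow $\mathsf w$ until reaching $\mathit{West}$.

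For (c), condition 3 gives $c_0.\mathsf d=c_1$. Induction using $\mathsf e\,\mathsf d\doteq\mathsf d\,\mathsf e\,\mathsf e$ gives $c_i.\mathsf d=c_{2i+1}$. The two claims now follow from condition 1 and the equations that mention $\mathsf r$ and $\mathsf t$. ∎

## 4.4 Expressing well-foundedness

Let $\rho(i)=2i+2$. Code finite sequences of natural numbers by

$$\#()=0,\qquad\#(u,k)=2\rho^k(\#u)+1.$$

This coding is injective, since each positive number is uniquely of the form $2i+1$ or $2i+2$. No positive even number is a code. Call $P\subseteq\omega$ a *bar* if every $f\in\omega^\omega$ has a finite prefix whose code belongs to $P$.

**Lemma 7** Suppose $c_i\in\mathit{Cell}$ and $t_i=\mathtt{CONS}\ c_i\ (\mathtt{CONS}\ t_{2i+1}\ t_{2i+2})$ for all $i$. Let $M\subseteq U$ and $P=\{i\mid c_i\in M\}$. Then $t_0\in\mathtt{Nest}(\mathit{Cell}\cup\langle\mathsf{hd}\rangle M)$ if and only if $P$ is a bar.

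**Proof** Put $A=\mathit{Cell}\cup\langle\mathsf{hd}\rangle M$. Then $t_i\in A$ exactly if $i\in P$. The infinite list $t_{\#u}$ has as its elements certain cells and the trees $t_{\#(u,k)}$ for all $k$.

Suppose no prefix of $f$ has its code in $P$. Let $V$ be the set of $t_{\#u}$ for prefixes $u$ of $f$. Each member of $V$ lies outside $A$ and has an element in $V$. Thus $Z=U\setminus V$ satisfies $A\cup\mathtt{LList}\,Z\subseteq Z$. So $\mathtt{Nest}\,A\subseteq Z$, which excludes $t_0$.

Conversely, suppose $t_{\#u}\notin\mathtt{Nest}\,A$. By the fixedpoint equation, $\#u\notin P$ and some element of $t_{\#u}$ lies outside $\mathtt{Nest}\,A$. That element is not a cell, so it is some $t_{\#(u,k)}$. Starting from $t_0$ and repeating this step yields an $f$ that avoids $P$. ∎

# 5 The lower bounds

## 5.1 Tilings

A *tile system* consists of a finite set $\Theta$, horizontal and vertical relations $H,V\subseteq\Theta^2$, subsets $\Theta_{\mathrm{corner}}$ and $\Theta_{\mathrm{axis}}$, and maps $\mathit{bit},\mathit{mark}:\Theta\to\{0,1\}$.

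A *tiling with input $X$* is a map $\tau:\omega^2\to\Theta$ such that, for all $i$ and $j$:

- $\tau(i,j)\,H\,\tau(i+1,j)$ and $\tau(i,j)\,V\,\tau(i,j+1)$;
- $\tau(0,0)\in\Theta_{\mathrm{corner}}$ and $\tau(i,0)\in\Theta_{\mathrm{axis}}$;
- $\mathit{bit}(\tau(i,0))=X(i)$.

Its *mark set* is $\{i\mid\mathit{mark}(\tau(i,0))=1\}$.

The next lemma adapts the familiar coding of computations by tilings, in the manner of Harel [11] and Finkel [9].

**Lemma 8** From a $\Pi^1_2$ sentence one can compute a tile system such that the sentence is true exactly if every $X\in2^\omega$ is the input of a tiling whose mark set is infinite. The same holds for $\Pi^1_3$ sentences, with "an infinite bar" in place of "infinite."

**Proof** Consider a deterministic Turing machine on a one-way tape whose square $i$ initially holds three bits $X(i)$, $Y(i)$ and $P(i)$. We identify $P$ with a subset of $\omega$.

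Let the tile at $(i,j)$ record squares $i-1$, $i$ and $i+1$ at time $j$, together with the head and state where present. An end marker stands for square $-1$. The relation $H$ checks overlaps. The relation $V$ updates the middle square and preserves the end marker. Corner and axis tiles describe an initial configuration, and no tile contains the halting state. Read $\mathit{bit}$ and $\mathit{mark}$ from the $X$ and $P$ tracks of the middle square.

There is then a tiling with input $X$ and mark set $P$ exactly if the machine runs forever on $(X,Y,P)$ for some $Y$. It remains to choose the machine. We use Kleene's normal forms [16], in which $X$ and $Y$ range over $2^\omega$, $f$ ranges over $\omega^\omega$, and $R$ is recursive.

A $\Pi^1_2$ sentence has the form

$$\forall X\,\exists f\,\forall m\ R(X{\restriction}m,\,f{\restriction}m).$$

Infinite sets $P$ correspond to functions $f$ through the bit sequence $0^{f(0)}10^{f(1)}1\cdots$. Let the machine decode $P$ and halt if it finds a prefix of $f$ that violates $R$.

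A $\Pi^1_3$ sentence has the form

$$\forall X\,\exists Y\,\forall f\,\exists m\ R(X{\restriction}m,\,Y{\restriction}m,\,f{\restriction}m).$$

Let the machine halt if it finds a sequence $u$, say of length $m$, such that $\#u\in P$ and $R(X{\restriction}m,Y{\restriction}m,u)$ fails. If it runs forever and $P$ is a bar, then $Y$ is a witness for $X$. Conversely, given a witness $Y$, let $P$ contain the positive even numbers and the codes of all $u$ that satisfy $R$. This is an infinite bar on which the machine runs forever. ∎

## 5.2 The premises

Fix a tile system. Besides the parameters of $\mathit{Fine}^+$, take a parameter $\mathit{Alarm}$ and a parameter $A_\theta$ for each tile. Abbreviate

$$\mathit{Act}\equiv\bigcup_{\theta}A_\theta,\qquad\mathit{Mark}\equiv\bigcup_{\mathit{mark}(\theta)=1}A_\theta.$$

The first premise requires alarms to be justified:

$$\mathit{Alarm}\subseteq\neg\mathit{Fine}^+\cup\langle\mathsf w\,\mathsf n\rangle\mathit{Alarm}.\tag{1}$$

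The next group makes the active cells carry a tiling:

$$A_\theta\cap A_{\theta'}\subseteq\{\}\qquad(\theta\ne\theta')\tag{2}$$

$$A_\theta\subseteq\langle\mathsf e\rangle\Bigl(\bigcup_{\theta H\theta'}A_{\theta'}\Bigr)\cap\langle\mathsf n\rangle\Bigl(\bigcup_{\theta V\theta'}A_{\theta'}\Bigr)\tag{3}$$

$$\mathit{Act}\cap\mathit{Origin}\subseteq\bigcup_{\theta\in\Theta_{\mathrm{corner}}}A_\theta\tag{4}$$

$$\mathit{Act}\cap\mathit{Axis}\subseteq\bigcup_{\theta\in\Theta_{\mathrm{axis}}}\bigl(A_\theta\cap\langle\mathsf b\rangle\underline{\mathit{bit}(\theta)}\bigr)\tag{5}$$

$$\mathit{Act}\cap\mathit{Axis}\subseteq\mathit{West}\cup\langle\mathsf w\rangle\mathit{Act}.\tag{6}$$

One occurrence of `LList` has two tasks. It forces a true grid to be tiled, and it forces the marks to recur:

$$\bigl((\mathit{Origin}\cap\mathit{Fine}^+)\cup(\mathit{Act}\cap\mathit{Axis})\bigr)\cap\langle\mathsf r\rangle\mathtt{LList}\bigl(\neg\mathit{Mark}\cap\neg\langle\mathsf e\rangle\mathit{Alarm}\bigr)\subseteq\{\}.\tag{7}$$

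The last premise demands a bar:

$$\mathit{Act}\cap\mathit{Origin}\subseteq\langle\mathsf t\rangle\mathtt{Nest}(\mathit{Cell}\cup\langle\mathsf{hd}\rangle\mathit{Mark}).\tag{8}$$

**Proposition 9** Premises (1)–(7) are solvable if and only if every $X\in2^\omega$ is the input of a tiling whose mark set is infinite. Premises (1)–(8) are solvable if and only if every $X$ is the input of a tiling whose mark set is an infinite bar.

**Proof** Suppose we have a solution. Given $X$, form the standard grid. Each $g_{i,j}$ is fine and therefore belongs to $\mathit{Fine}^+$, whatever values its parameters have.

No $g_{i,j}$ belongs to $\mathit{Alarm}$. This follows from (1) by induction on $i$, since $g_{0,j}.\mathsf w\,\mathsf n$ is undefined and $g_{i+1,j}.\mathsf w\,\mathsf n=g_{i,j+1}$.

Apply (7) at $g_{0,0}$. The list $r_{0,0}$ has the elements $g_{i,0}$, so one of these belongs to $\mathit{Mark}$ and hence to $\mathit{Act}$. By (6), $g_{0,0}\in\mathit{Act}$. By (2) and (3), each $g_{i,j}$ belongs to exactly one $A_\theta$, and the resulting tiles respect $H$ and $V$. By (4) and (5) they form a tiling with input $X$.

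Applying (7) at each $g_{i,0}$ shows that the mark set is infinite. If (8) holds then it is a bar, by Lemma 7.

Conversely, suppose the tilings exist. Choose the parameters of $\mathit{Fine}^+$ so that $\mathit{Fine}^+=\mathit{Fine}$, and put $\mathit{Alarm}=\mathit{Bad}$. Then (1) holds.

For each perfect $o$, read an input from the bits $o_{i,0}.\mathsf b$ and choose a tiling $\tau_o$ of the required sort. Put

$$A_\theta=\{o_{i,j}\mid o\text{ is perfect and }\tau_o(i,j)=\theta\}.$$

These sets are disjoint by Lemma 6(b). Parts (a) and (b) of that lemma give (3)–(6). For (7) there are two cases.

- Suppose $x=o_{i,0}$ for some perfect $o$. By Lemma 6(c), $x.\mathsf r$ lists the cells $o_{k,0}$ for $k\ge i$. One of them belongs to $\mathit{Mark}$, because the mark set is infinite.
- Suppose $x$ is a fine origin that is not perfect. Take the least $i\ge1$ with $x.\mathsf e^i\in\mathit{Bad}$. For $k<i$ the tree $x.\mathsf e^k$ is fine, so $x.\mathsf e^k\mathsf r=\mathtt{CONS}\ (x.\mathsf e^k)\ (x.\mathsf e^{k+1}\mathsf r)$. Thus $x.\mathsf r$ has the element $x.\mathsf e^{i-1}$, which belongs to $\langle\mathsf e\rangle\mathit{Alarm}$.

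In both cases $x.\mathsf r$ lies outside the set of lazy lists in (7). Finally, if the mark sets are bars then Lemmas 6(c) and 7 give (8). ∎

We can now state the main result.

**Theorem 10** The set of valid rules is $\Sigma^1_3$-complete, and the set of valid alternation-free rules is $\Sigma^1_2$-complete. Both lower bounds hold for rules with one premise. For $\Sigma^1_2$ the only fixedpoint needed is one occurrence of `LList`. For $\Sigma^1_3$ it suffices to add one occurrence of `Nest`.

**Proof** Proposition 4 gives the upper bounds. Given a $\Pi^1_2$ or $\Pi^1_3$ sentence, form the tile system of Lemma 8. Take premises (1)–(7) or (1)–(8) respectively, with the conclusion $U\subseteq\{\}$. Eliminate complements and merge the premises as in §2.3. By Proposition 9, the resulting rule is valid exactly if the sentence is false. ∎

The theorem does not depend on allowing contradictory premises. Replace the premise $S\subseteq T$ by $E\otimes S\subseteq U\otimes T$, where $E$ is a new parameter, and replace the conclusion by $E\subseteq\{\}$. Validity is unchanged, and the new premise is solved by $E=\{\}$.

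# 6 Consequences and examples

## 6.1 Incompleteness

The derivable rules of a sound calculus cannot exhaust a $\Sigma^1_2$-complete set if they form a $\Pi^1_2$ set. Every such calculus therefore misses a valid rule whose only fixedpoint is one `LList`. This covers HOL extended with any recursive set of sound coinduction principles. It still applies after adding the $\omega$-rule, since derivability is then $\Pi^1_1$.

## 6.2 A rule that depends upon set theory

At the next level, validity itself varies between models of ZFC that have the same ordinals.

**Example 11** There is a rule, with one premise, one `LList` and one `Nest`, that ZFC proves to be valid if and only if some real is not constructible.

**Proof** The set of constructible reals is $\Sigma^1_2$ [12, Chapter 25]. So "every real is constructible" is a $\Pi^1_3$ sentence. Apply the construction of Theorem 10, whose correctness we proved in ZFC. ∎

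This rule fails in Gödel's $L$ and becomes valid once a Cohen real is added. With its parameters universally quantified and $\alpha$ taken to be `nat`, it is a sentence of HOL. ZFC proves HOL sound for the standard interpretation. So if ZFC is consistent, HOL proves neither the sentence nor its negation.

The upper bounds limit such examples. By Shoenfield's theorem [12, Chapter 25], forcing does not change the truth of a $\Sigma^1_2$ sentence and cannot falsify a true $\Sigma^1_3$ sentence. Hence forcing never changes the validity of an alternation-free rule, and never invalidates any valid rule. In particular, if ZFC is consistent then no rule is provably equivalent to the Continuum Hypothesis or to its negation, since either can be forced.

## 6.3 A comparison with finite lists

By Proposition 9, solvability is $\Pi^1_2$-hard once `LList` is available. The least fixedpoint of the same operator is much weaker.

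**Proposition 12** Solvability is in $\Pi^0_1$ for finite sets of inclusions whose only fixedpoints are instances of `List`.

**Proof** We show that such a set is solvable over $U$ exactly if it is solvable over every finite frame. The latter condition is $\Pi^0_1$.

Every frame maps into $U$, preserving children and kinds, by Lemma 1. A solution over $U$ pulls back along this map by Lemma 2.

Conversely, evaluate an expression at a tree by recursion on the expression. At $\mathtt{List}\,S$, fail unless the tree belongs to $\mathtt{List}\,U$. If it does, visit its whole spine, including the tags, and evaluate $S$ at its elements. Only finitely many subtrees are visited, and they do not depend on the assignment. By propositional compactness, it suffices to satisfy the inclusions at any given finite set of trees.

Make the visited subtrees into a finite frame by redirecting every edge that leaves them to a new unnamed leaf. A list whose spine was visited remains a finite list. No tree outside $\mathtt{List}\,U$ becomes one, since an unnamed leaf cannot form part of a spine. The evaluations therefore proceed in this frame exactly as they do in $U$. A solution over the frame satisfies the inclusions at the given trees. ∎

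# 7 Conclusions

Inclusion rules look like the most routine part of Paulson's theory, yet they admit no sound and complete effective calculus. One use of lazy lists takes their validity to the second level of the analytical hierarchy. One inductive definition that recurses through lazy lists takes it to the third. No further nesting of fixedpoints takes it higher.

Other problems about infinite objects are known to be highly undecidable. Endrullis, Hendriks and Bakhshi [8] show that equality of stream specifications can subsume the whole analytical hierarchy. Their specifications have equations between terms and unknown functions, both of which are absent here. Finkel proves $\Pi^1_2$-completeness of universality for tiling systems on infinite pictures [9], and finds questions about automata whose answers depend on the model of set theory [10]. In the tiling problems, the grid and the quantifier over inputs are given in advance. Here the universe supplies the quantifier, and the grid has to be recovered from unary predicates.

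Several questions remain. The Axiom of Choice, which HOL provides through its $\epsilon$ operator, is used in both the upper and the lower bounds. The answer may differ if parameters are restricted to definable sets. Paulson's operators on relations, such as `diag` and $\otimes_D$, lie outside the language studied here, and Proposition 3 does not cover them. Finally, the rules produced by the reduction are large. A short rule with the property of Example 11 would be of interest.
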